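# Memoryless Battery Policies under Nodal Pricing in Distribution Networks: a Quadratic Worst-Case Cost Gap and Instances without Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nodal pricing market of Brock, Li, Lavaei, and Sojoudi, each prosumer acts on its current local state and forgets the past. We determine how much this restriction can cost, for ideal batteries at unity power factor and a constant wholesale price. If prosumers remember their own observations, the equilibrium loads exist and are unique. If the state-of-charge is subject to Gaussian noise of any positive variance, there are $n$-bus instances in which every memoryless profile incurs arbitrarily close to $n^2$ times the loss and voltage cost of that equilibrium, or more. Some memoryless profile is always within a factor $(n+1)^2$. Without the noise, the lower bound persists for policies that are nonexpansive in the state-of-charge, while unrestricted memoryless policies can fail to have an equilibrium. For private, temporally independent, nondegenerate Gaussian demands with nonnegative correlations, they have one exactly when no two electrically coupled prosumers are correlated.

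## I. INTRODUCTION

### A. Memory in DER Coordination

Brock et al. [1] coordinate distributed energy resources (DERs) by charging each prosumer the real-time marginal cost of its load. No messages are exchanged. Each controller reads its own device state and the current exogenous state visible to it. They prove that this market is a Markov potential game and find numerically that equilibrium is close to the best outcome in their policy class. They also consider history-dependent controllers, but set them aside on the grounds that a practical controller would not try to estimate its neighbors' states [1, Sec. II-E].

Related efficiency bounds address other sources of loss. The market power of batteries is quantified in [2], [3]. Decentralized controllers that use local disturbance histories are designed in [4], and limits for centrally controlled storage networks are derived in [5]. To our knowledge, the cost of forgetting has not been bounded in this market.

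We compare policies with and without memory, keeping the prices and the observations fixed. Throughout, the DERs are lossless batteries with energy limits but no inverter limits, reactive power is zero, and the wholesale price is constant. There are two main results.

First, when the state-of-charge has Gaussian noise, the worst-case ratio between the network cost of the best memoryless profile and that of the equilibrium with memory lies in $[n^2,(n+1)^2]$. The lower bound covers all measurable, randomized, time-varying memoryless policies, so neither a new tariff nor a richer parameterization avoids it. The example uses large batteries and a discount factor near one. In it, one real number of memory per prosumer recovers the factor $n^2$.

Second, without that noise, a prosumer can record its history in its state-of-charge. For a class of correlated Gaussian demands, we show that this destroys every memoryless equilibrium, whatever the capacities and the discount factor.

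### B. Notation

The subscript $-i$ omits component $i$, $e_k$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm. For random processes and a discount factor $\gamma\in(0,1)$, let

$$\langle p,p'\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big[(p^t)^Tp'^t\big],\qquad \|p\|^2=\langle p,p\rangle,\qquad \|p\|_A^2=\langle p,Ap\rangle .$$

Relative entropy and mutual information are written $\mathrm{KL}$ and $I$.

### C. Probabilistic Preliminaries

We use three published facts.

**Fact 1** (Talagrand [6]). If a law $\nu$ on $\mathbb R$ has finite relative entropy with respect to $N(0,s^2)$, the nondecreasing map $T$ carrying $\nu$ to $N(0,s^2)$ satisfies $\int (T(u)-u)^2d\nu\le 2s^2\,\mathrm{KL}(\nu\,\|\,N(0,s^2))$.

**Fact 2** (Efron–Stein [7, Thm. 3.1]). Let $U$ be a square-integrable function of finitely many independent variables, and let $U^{(a)}$ result from resampling the $a$th one. Then $\operatorname{Var}U\le\frac12\sum_a\mathbb E(U-U^{(a)})^2$.

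**Fact 3** (Taboo process [8]). For a standard Brownian motion $W$, the diffusion $dZ=-\frac{\pi}{2b}\tan\big(\frac{\pi Z}{2b}\big)du-dW$ never leaves $(-b,b)$ and has stationary density $b^{-1}\cos^2(\pi z/2b)$.

## II. MODEL

The following is a special case of the model in [1], with an enlarged policy set.

### A. Grid Model

A radial network has a substation and a set $\mathcal N$ of $n$ other buses, each with one prosumer. All line resistances are positive. Let $R_{ij}$ be the resistance shared by the paths from the substation to $i$ and to $j$. With zero reactive power, wholesale price $\lambda>0$, and voltage weight $w\in[0,1]$, the operator's cost in [1] becomes

$$C(p)=\lambda_0\mathbf 1^Tp+p^TLp,\qquad \lambda_0=(1-w)\lambda,\qquad L=\lambda_0R+wR^2 .$$

The matrix $L$ is positive definite with nonnegative entries. Prosumers $i\ne j$ are *coupled* if $L_{ij}>0$, which happens when their paths share a line. Let $D$ be the diagonal part of $L$ and put $M=L+D$.

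### B. Prosumer Model

Prosumer $i$ has inelastic demand $\bar p_i^t$ and a battery. Its state-of-charge $d_i^t$ is measured from the midpoint, and $d_i^0=0$. In each period it chooses a setpoint $y_i^t\in[-b_i,b_i]$, where $b_i>0$. Its load and next state are

$$p_i^t=\bar p_i^t+y_i^t-d_i^t,\qquad d_i^{t+1}=y_i^t+\omega_i^t. \tag{1}$$

The perturbations $\omega_i^t\sim N(0,\delta^2)$ are independent of one another and of all other noise. We allow $\delta=0$ and set $y^{-1}=\omega^{-1}=0$.

### C. Pricing Mechanism

Prosumer $i$ pays $p_i\,\partial C/\partial p_i$ in each period and minimizes its expected discounted bill. As shown in [1, Cor. 1], a unilateral change in the normalized bill equals the change in

$$\Phi(p)=\lambda_0\langle\mathbf 1,p\rangle+\|p\|_M^2. \tag{2}$$

We evaluate outcomes by the *network cost* $J(p)=\|p\|_L^2$, which consists of losses and voltage deviations. The remaining energy cost is nearly fixed when $\gamma$ is near one. Indeed, (1) gives $\langle\mathbf 1,p\rangle=\langle\mathbf 1,\bar p\rangle+(1-\gamma)\langle\mathbf 1,y\rangle$, so any two feasible load processes satisfy

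$$|\langle\mathbf 1,p-p'\rangle|\le2(1-\gamma)\sum_ib_i. \tag{3}$$

### D. Exogenous Quantities

There is a public state $\alpha_0^t$ and a private state $\alpha_i^t$ for each prosumer. Each is a Euclidean vector with its own state-space recursion. The innovations are i.i.d. over time and may be correlated across indices. The demand $\bar p_i^t$ is a function of $\alpha_i^t$, with $\|\bar p_i\|<\infty$ from every initial state.

### E. Policies

A *memoryless* policy is a measurable rule

$$y_i^t=\mu_i^t(d_i^t,\alpha_i^t,\alpha_0^t,\eta_i^t), \tag{4}$$

where the policy noises $\eta_i^t$ are independent. It is *stationary* if $\mu_i^t$ does not depend on $t$. The policy sets of [1] are parametric families of stationary rules of this form.

A memoryless policy is *stable* if it is 1-Lipschitz in $d_i^t$. A clipped affine policy, the kind used in the experiment of [1], is stable when the gain from state-of-charge to charging power lies in $[-2,0]$.

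A policy *with memory* may also use past values of the arguments in (4). It receives no additional observations.

### F. Stochastic Game Formulation

Let $\mathcal K_i$ be the set of load processes that prosumer $i$ can generate with memory.

**Lemma 1.** A profile is a Nash equilibrium among policies with memory if and only if its load process minimizes $\Phi$ over $\prod_i\mathcal K_i$. The minimizer $x$ exists and is unique.

*Proof:* See appendix.

Write $J_{\rm EQ}=J(x)$. Let $J_{\rm OPT}\le J_{\rm ML}\le J_{\rm ST}$ be the infima of $J$ over profiles with memory, memoryless profiles, and stable memoryless profiles, respectively.

## III. THE COST OF FORGETTING

When agents' states evolve independently, the current local state and the time suffice for optimal decentralized control [9]. The potential-game theorem of [1] was designed to allow shared and correlated noise, and then a prosumer's past carries information about other batteries. For general models, memoryless policies can perform poorly [10], and imperfect recall can prevent equilibrium [11]. Recent work gives learning algorithms for partially observable Markov potential games [12], [13].

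These results do not settle the present case, because a battery is itself a continuous memory that its owner controls. Using a state to carry information goes back to Witsenhausen [14], and encoding data in the low-order digits of a control appears in [15], [16]. That idea gives the following lemma.

**Lemma 2.** If $\delta=0$, the load processes of stationary memoryless policies are dense in $\mathcal K_i$. In particular, $J_{\rm ML}=J_{\rm OPT}$.

*Proof:* See appendix.

A lower bound for $\delta>0$ must therefore defeat every possible encoding. We first state how large such a bound could be.

**Theorem 1.** In every instance of Section II, $J_{\rm ML}\le J_{\rm ST}\le(n+1)^2J_{\rm EQ}$.

*Proof:* See appendix.

**Theorem 2.** Fix a radial network, $w$, $\lambda$, a bus $k$, a noise level $\delta\ge0$, an integer $m\ge0$, and $\epsilon>0$. Put $v=M^{-1}e_k/(M^{-1})_{kk}$. Suppose that only bus $k$ has inelastic demand, that this demand is i.i.d. $N(0,\sigma^2)$, and that the public state consists of its current and $m$ previous values. There exist $\sigma$, capacities $b_i$, and $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1)$, we have $J_{\rm OPT}>0$ and

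$$J_{\rm ST}\ge(1-\epsilon)\frac{L_{kk}}{v^TLv}\,J_{\rm EQ},\qquad J_{\rm ST}\ge(1-\epsilon)\,L_{kk}(L^{-1})_{kk}\,J_{\rm OPT}. \tag{5}$$

If $\delta>0$, both inequalities hold with $J_{\rm ML}$ in place of $J_{\rm ST}$.

*Proof:* See appendix.

**Corollary 1.** Fix $n$, $w$, $\lambda$, and $\delta>0$. Over all instances of Section II with $J_{\rm EQ}>0$,

$$n^2\le\sup\frac{J_{\rm ML}}{J_{\rm EQ}}\le(n+1)^2 .$$

The same bounds hold for $J_{\rm ST}/J_{\rm EQ}$ for every $\delta\ge0$.

*Proof:* See appendix.

Thus selfish prosumers who remember can outperform fully cooperative prosumers who forget by a factor approaching $n^2$. Because $m$ is arbitrary, adding a fixed window of recent demands to the public state does not improve the worst case.

The second inequality in (5) concerns the cooperative benchmark itself. On a two-bus line with resistances $r_1,r_2$, with $w=0$ and $k=1$, its factor is $1+r_1/r_2$. This is unbounded.

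Lemma 2 might suggest that the restriction is harmless when $\delta=0$ and all measurable policies are allowed. The next result shows what fails instead.

**Theorem 3.** Let $\delta=0$. Suppose that there is no public signal, $\alpha_i^t=\xi_i^t$, and $\bar p^t=\bar p^*+\xi^t$, where $\bar p^*$ is constant and the $\xi^t$ are i.i.d. $N(0,\Sigma)$. Assume that $\Sigma$ is positive definite with nonnegative entries. For every radial network, all capacities, and every $\gamma\in(0,1)$, a Nash equilibrium among the policies (4) exists if and only if

$$L_{ij}\Sigma_{ij}=0\quad\text{for all } i\ne j. \tag{6}$$

If (6) fails, there is also no equilibrium among stationary memoryless policies.

*Proof:* See appendix.

For example, (6) fails for $\Sigma=z\mathbf 1\mathbf 1^T+(1-z)I$ with $0<z<1$ as soon as two prosumers are coupled. This is the form of innovation covariance used in [1].

An *$\epsilon$-equilibrium* is a memoryless profile in which no memoryless deviation saves more than $\epsilon$.

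**Corollary 2.** In the setting of Theorem 3, suppose that (6) fails. Stationary $\epsilon$-equilibria exist for every $\epsilon>0$. However, for each $\Lambda<\infty$ there is an $\epsilon>0$ such that no profile of deterministic policies that are $\Lambda$-Lipschitz in $(d_i,\xi_i)$ is an $\epsilon$-equilibrium.

*Proof:* See appendix.

These statements do not contradict [1], which seeks equilibria within a fixed parametric family. They show that, in this setting, there is no exact memoryless equilibrium for increasingly rich families to approximate.

## IV. EXAMPLE

This section describes the instance behind Theorem 2.

### A. Setup

Fix a small $\beta>0$ and choose $\sigma>0$ with $\delta\le\beta\sigma$. Measuring power in units of $\sigma$ rescales $J$ and the coefficient of the linear term in (2). The value of that coefficient will not matter, so we assume $\sigma=1$ and $\delta\le\beta$.

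The demand is $\bar p^t=e_k\xi^t$. The public state is $(\xi^t,\dots,\xi^{t-m})$, with $\xi^t=0$ for $t<0$. The other prosumers, called *helpers*, have no private exogenous state. For a large integer $b$, set

$$b_k=b,\qquad b_j=2b/\beta\quad(j\ne k),\qquad \kappa=\frac{\pi^2}{4b^2}. \tag{7}$$

### B. Performance

On its own, prosumer $k$ can smooth its demand to a flow $f$ of mean square about $\kappa$. This flow depends on a long history of demands. Helpers with memory can reconstruct it and take the opposite side. In equilibrium the loads are close to $vf$, at cost about $v^TLv\,\kappa$. If one shared line dominates the resistance, each helper absorbs a share $1/n$, as in a Cournot market, and only $f/n$ remains on that line.

A memoryless helper can retain a demand beyond the public window only by moving its battery. Moves large enough to be read through the noise cost more than $\kappa$ on the helper's own line. Smaller moves leave the demands almost independent of the helpers' trajectories, and the cost stays near $L_{kk}\kappa$. Lemma 6 makes this precise.

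Both costs are small compared with the cost $L_{kk}$ that the demand would cause without storage. The factor $n^2$ therefore concerns the remaining network cost. We do not claim it for the savings over idling that are plotted in [1].

## V. CONCLUSION

For ideal batteries with a noisy state-of-charge, local memory can improve on every policy allowed in [1] by a factor of $(1+o(1))n^2$ in equilibrium, and this factor is asymptotically exact. Without the noise, correlated Gaussian demands as in Theorem 3 rule out memoryless equilibria. Allowing memory restores existence and uniqueness of the equilibrium loads and requires no communication. The exact worst-case ratio in $[n^2,(n+1)^2]$ and the effect of inverter limits remain open.

## APPENDIX

### A. Single-Battery Lemmas

The first lemma is standard convex dynamic programming.

**Lemma 3.** Consider one battery with the dynamics in (1), and an observed exogenous Markov process $\alpha$ with $\|h(\alpha)\|<\infty$ from every initial state. Over policies with memory, $\|h(\alpha)+y-d\|^2$ is minimized from every initial state by a rule $y^t=\rho(d^t-h(\alpha^t),\alpha^t)$ that is 1-Lipschitz in its first argument. If $\alpha$ is i.i.d., the second argument is unnecessary.

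*Proof:* Value iteration from zero gives an increasing sequence of functions convex in $d$, bounded by the cost of $y\equiv0$. The limit $V$ bounds the cost of every policy from below. The expected continuation values are finite convex functions of $y$, so they converge uniformly on $[-b,b]$. Hence

$$V(d,\alpha)=\min_{|y|\le b}\Big\{(y-d+h(\alpha))^2+\gamma\,\mathbb E[V(y+\omega,\alpha')\mid\alpha]\Big\}.$$

Since $V\ge0$, iterating this identity shows that the minimizing rule costs at most $V$. That rule is the proximal map of a convex function, evaluated at $d-h(\alpha)$, and is therefore 1-Lipschitz. In the i.i.d. case the convex function does not depend on $\alpha$. ∎

**Lemma 4.** Let $X^t$ be independent centered Gaussians, with variance $s^2$ for $t\ge1$ and at most $s^2$ for $t=0$. For each $b>0$ there is a map $\rho:\mathbb R\to[-b,b]$ such that $z^{-1}=0$ and $z^t=\rho(z^{t-1}-X^t)$ give

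$$\|X^t+z^t-z^{t-1}\|\le\frac{\pi s^2}{2b}.$$

*Proof:* By Lemma 3, it suffices to attain the bound with memory. Start the diffusion of Fact 3 in its stationary law, independently of $W$. Its drift has mean square $(\pi/2b)^2$. Realize the $X^t$ as increments of $W$ over consecutive intervals of lengths $\operatorname{Var}X^t$.

Let $z^t$ be the conditional expectation, given all of $X$, of $Z$ at the end of interval $t$. It lies in $[-b,b]$ and depends only on $X^0,\dots,X^t$. Also $z^{-1}=\mathbb EZ_0=0$. The variable $X^t+z^t-z^{t-1}$ is the conditional expectation of the drift integrated over interval $t$. Its root mean square is therefore at most $s^2\pi/2b$. ∎

The next lemma shows that this constant is sharp, even if the capacity may be slightly exceeded.

**Lemma 5.** Fix $\theta\in(0,\pi/2)$ and $s,K>0$. The following holds for all sufficiently large integers $b$, with $\tau=b^3$. Let $g^0,\dots,g^{\tau-1}$ be i.i.d. $N(0,s^2)$. Let $Y^{-1}=0$, and let $Y^a$ be a function of $g^0,\dots,g^a$ with $\mathbb E(|Y^a|-b)_+^2\le Kb$. Then

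$$\frac1\tau\sum_{a<\tau}\mathbb E(g^a+Y^a-Y^{a-1})^2\ge\frac{\theta^2s^4}{b^2}.$$

*Proof:* Choose $\theta'\in(\theta,\pi/2)$. Extend $-2\log\cos(\theta'u)$ from $[-1,1]$ to an even convex $C^3$ function $h$ on $\mathbb R$ with bounded second and third derivatives. On $[-1,1]$ we have $\frac12h''-\frac14h'^2=\theta'^2$. Thus, with $e=(|u|-1)_+$,

$$\tfrac12h''(u)-\tfrac14h'(u)^2\ge\theta'^2-O(e+e^2). \tag{8}$$

Put $F=g^a+Y^a-Y^{a-1}$, $u=Y^{a-1}/b$, and $z=u-g^a/b$. By convexity and completing the square,

$$s^2h(Y^a/b)\ge s^2h(z)+\frac{s^2}{b}h'(z)F\ge s^2h(z)-F^2-\frac{s^4}{4b^2}h'(z)^2 .$$

Since $g^a$ is independent of $u$ and $\mathbb Eu^2=O(1)$, Taylor's theorem gives

$$\mathbb Eh(z)=\mathbb Eh(u)+\frac{s^2}{2b^2}\mathbb Eh''(u)+O(b^{-3}),\qquad \mathbb Eh'(z)^2=\mathbb Eh'(u)^2+O(b^{-1}).$$

Combining these with (8) and $\mathbb Ee^2\le K/b$ yields

$$\mathbb EF^2\ge s^2\,\mathbb E\big[h(Y^{a-1}/b)-h(Y^a/b)\big]+\frac{s^4}{b^2}\big(\theta'^2-O(b^{-1/2})\big).$$

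Average over $a$. The first term telescopes to $O(1/\tau)=O(b^{-3})$, and the claim follows. ∎

### B. Omitted Proofs

#### 1) Proof of Lemma 1

A prosumer with memory recovers its past perturbations from (1). Its possible setpoints are therefore exactly the $[-b_i,b_i]$-valued processes adapted to its exogenous observations, policy noises, and past perturbations. This filtration does not depend on any policy. Hence $\mathcal K_i$ is nonempty, bounded, and convex. It is closed because each setpoint is recovered from the loads by a finite sum.

The function $\Phi$ is continuous and strongly convex, so it has a unique minimizer on $\prod_i\mathcal K_i$. By (2), a profile with loads $x$ is an equilibrium exactly when

$$\langle\lambda_0+2(Mx)_i,\;p_i-x_i\rangle\ge0\qquad\text{for all } i \text{ and } p_i\in\mathcal K_i. \tag{9}$$

These are also the optimality conditions for $\Phi$ on the product. ∎

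#### 2) Proof of Lemma 2

For $\delta=0$, a setpoint $y^t$ is a bounded function of $o^0,\dots,o^t$, where $o^t=(\alpha_i^t,\alpha_0^t,\eta_i^t)$. Fix $T$ and $\epsilon>0$. By martingale convergence, there is a finite partition of the observation space, with cell map $q$, such that $\mathbb E[y^t\mid q(o^0),\dots,q(o^t)]$ is within $\epsilon$ of $y^t$ in $L^2$ for all $t<T$.

These conditional expectations assign a value to each of finitely many cell sequences. Move the values by at most $\epsilon$ within $[-b_i,b_i]$ so that they are all distinct and nonzero. The state $d^t=y^{t-1}$ now identifies both $t$ and all past cells, and $d=0$ identifies time zero. A stationary memoryless policy can therefore implement the modified setpoints and hold its state from time $T$ onward.

The setpoint error has norm at most $2\epsilon+2b_i\gamma^{T/2}$. By (1), the load error is at most twice as large. ∎

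#### 3) Proof of Theorem 1

Let $u_i$ minimize $\lambda_0\langle1,p_i\rangle+L_{ii}\|p_i\|^2$ over $\mathcal K_i$. After completing the square, Lemma 3 shows that a stable memoryless policy generates $u_i$. Its optimality condition is

$$\langle\lambda_0+2L_{ii}u_i,\;x_i-u_i\rangle\ge0 .$$

Add (9) with $p_i=u_i$ and sum over $i$. This gives

$$\|u-x\|_D^2\le\langle Lx,u-x\rangle\le\|x\|_L\,\|u-x\|_L .$$

The positive definite matrix $D^{-1/2}LD^{-1/2}$ has trace $n$, so $L\preceq nD$. Hence $\|u-x\|_L\le n\|x\|_L$, and $J(u)\le(n+1)^2J(x)$. ∎

#### 4) Proof of Theorem 2

We use the instance of Section IV. The main step is the following lemma.

**Lemma 6.** Fix $L\succ0$, $m$, $\delta$, and $\beta\in(0,1)$, allowing $n=1$. For all sufficiently large integers $b=b_k$ there is a $\gamma_1<1$ with the following property. Suppose that $\gamma\ge\gamma_1$, prosumer $k$ uses any policy with memory, and the helpers use memoryless policies and have arbitrary capacities. If $\delta>0$, or if the helpers' policies are stable, then $J\ge(1-\beta)L_{kk}\kappa$.

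*Proof:* Choose an integer $\ell>m$ and $\theta<\pi/2$ with $\theta^2(1-m/\ell)^2\ge(1-\beta/2)\pi^2/4$. Put $s^2=\ell-m$, $\tau=b^3$, and $T=\ell\tau$.

Divide time into epochs of $T$ periods. We show that, conditional on any past, the expected network cost summed over an epoch is at least $(1-\beta/2)TL_{kk}\kappa$. Summing over epochs then gives $J\ge\gamma^T(1-\beta/2)L_{kk}\kappa$, which suffices. From now on, condition on the past of one epoch. All implied constants are independent of this past, the policies, and the capacities.

*Step 1: the helpers' loads are small.* Completing the square,

$$p^TLp=L_{kk}(p_k+c^Tp_{-k})^2+p_{-k}^TSp_{-k}, \tag{10}$$

where $c=L_{-k,k}/L_{kk}$ and $S\succ0$ is the Schur complement. Split the epoch into blocks $a=0,\dots,\tau-1$ of $\ell$ periods each, and define

$$Q^a=\sum_{t\in\text{block }a}\mathbb E|p_{-k}^t|^2,\qquad Q=\sum_aQ^a .$$

If the second term of (10) contributes at least $TL_{kk}\kappa$, we are done. We may therefore assume $Q=O(T\kappa)=O(b)$.

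*Step 2: block variables.* Call the first $\ell-m$ demands of a block *early* and the rest *late*. Let $\Xi^a\sim N(0,s^2)$ be the sum of the early demands. Let $P^a$ be the sum of $p_{-k}^t$ over the block, and let $y_k^{(a)}$ be the last setpoint of prosumer $k$ in the block. The sum of $p_k+c^Tp_{-k}$ over the block is

$$F^a=\Xi^a+c^TP^a+y_k^{(a)}-y_k^{(a-1)}+E^a, \tag{11}$$

where $E^a$ collects late demands and perturbations of battery $k$. The value $y_k^{(-1)}$ is fixed by the past.

We will construct i.i.d. $N(0,s^2)$ variables $g=(g^a)$ such that, with

$$U^a=\sum_{a'\le a}\big(\Xi^{a'}-g^{a'}+c^TP^{a'}\big),$$

the following hold:

- (i) Each $E^a$ is independent of $g$.
- (ii) $\mathbb E[y_k^{(a)}\mid g]$ and $\mathbb E[U^a\mid g]$ depend only on $g^0,\dots,g^a$.
- (iii) $\operatorname{Var}\mathbb E[U^a\mid g]=O(Q)$.

*Step 3: construction for stable policies.* Take $g^a=\Xi^a$. Properties (i) and (ii) are immediate.

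Resample the early demands of one block $a'\le a$, keeping all other noise fixed. At the end of that block, the helpers' states change by $\tilde P^{a'}-P^{a'}$, where $\tilde P^{a'}$ has the same law as $P^{a'}$. The resampled demands have then left the public window. By stability, the change in each helper's state cannot grow afterward.

A helper's cumulative load equals its change of state minus its cumulative perturbation. Hence $U^a$ changes by at most $|c|\,|\tilde P^{a'}-P^{a'}|$. Apply Fact 2 and Jensen's inequality to the conditional expectation of $U^a$ given all early demands. Since $\mathbb E|P^{a'}|^2\le\ell Q^{a'}$, its variance is at most $2|c|^2\ell Q$. As $g$ is a function of the early demands, (iii) follows.

*Step 4: construction for $\delta>0$.* Let $Z^a$ consist of the helpers' states and the $m$ preceding demands at the start of block $a$. Let $\zeta^a$ collect all demands, policy noises, and perturbations drawn in that block.

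Because the helpers are memoryless, $Z^{a+1}$ and $P^a$ are functions of $(Z^a,\zeta^a)$. The joint law therefore factors as

$$\prod_a\Pr(dZ^{a+1}\mid Z^a)\,\Pr(d\zeta^a\mid Z^a,Z^{a+1}). \tag{12}$$

In particular, the $\zeta^a$ are conditionally independent given the whole path $Z=(Z^0,\dots,Z^\tau)$.

Condition on $Z^a$ and on the block's demands and policy noises. The helpers' states then follow a Gaussian random walk with predictable drift $p_{-k}^t$. By the chain rule, the expected relative entropy of this path with respect to the driftless walk is $Q^a/(2\delta^2)$. The driftless law does not depend on the demands. Hence the mutual information between the demands and the path, given $Z^a$, is at most $Q^a/(2\delta^2)$. Since $\Xi^a$ is independent of $Z^a$ and the late demands,

$$I(\Xi^a;Z^a,Z^{a+1})\le\frac{Q^a}{2\delta^2}.$$

Let $g^a$ be the image of $\Xi^a$ under the nondecreasing map carrying its conditional law given $(Z^a,Z^{a+1})$ to $N(0,s^2)$. This is the transformation used in posterior matching [17]. By Fact 1,

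$$\mathbb E(\Xi^a-g^a)^2\le\ell Q^a/\delta^2. \tag{13}$$

By (12), the $g^a$ are i.i.d. and independent of $Z$. The late demands are determined by $Z$, and the perturbations of battery $k$ are independent of $(g,Z)$. This proves (i).

Now take any integrable function of $Z$ and $(\zeta^a)_{a\in A}$, for a set $A$ of blocks. By (12), its conditional expectation given $(g,Z)$ depends only on $Z$ and $(g^a)_{a\in A}$. Since $Z$ is independent of $g$, its conditional expectation given $g$ depends only on $(g^a)_{a\in A}$.

Taking $A=\{0,\dots,a\}$ proves (ii). Taking $A=\{a\}$ shows that the variables $\mathbb E[\Xi^a-g^a+c^TP^a\mid g]$ are independent across $a$. By (13), their variances sum to at most $\ell(\delta^{-1}+|c|)^2Q$. This proves (iii).

*Step 5: reduction to one battery.* For a square-integrable $V$, let $\mathcal PV$ be the odd part of the function $g\mapsto\mathbb E[V\mid g]$. The operator $\mathcal P$ is an orthogonal projection. It fixes each $g^a$, annihilates variables independent of $g$, and preserves the bound $|V|\le b$.

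Put $Y^a=\mathcal Py_k^{(a)}+\mathcal PU^a$ and $Y^{-1}=0$. By (11) and (i),

$$\mathcal PF^a=g^a+Y^a-Y^{a-1}.$$

By (ii), $Y^a$ depends only on $g^0,\dots,g^a$. By (iii) and Step 1,

$$\mathbb E(|Y^a|-b)_+^2\le\mathbb E(\mathcal PU^a)^2=O(b).$$

Lemma 5 now gives $\sum_a\mathbb E(F^a)^2\ge\tau\theta^2s^4/b^2$ for large $b$. By Cauchy–Schwarz within each block, the first term of (10) contributes at least

$$\frac{L_{kk}}{\ell}\cdot\frac{\tau\theta^2s^4}{b^2}=TL_{kk}\frac{\theta^2(1-m/\ell)^2}{b^2}\ge(1-\beta/2)\,TL_{kk}\kappa .$$

This proves the lemma. ∎

We return to Theorem 2. Below, implied constants depend only on $L$.

*A profile with one number of memory.* Let $u$ be either $v$ or $L^{-1}e_k/(L^{-1})_{kk}$. In both cases $u_k=1$. Take $\beta<1/2$ small enough that $|u_i|\le1/\beta$ for all $i$.

Every prosumer simulates the same virtual battery $z$, using Lemma 4 with input $\xi$ and bound $(1-\beta)b$. Its flow $f^t=\xi^t+z^t-z^{t-1}$ satisfies $\|f\|\le\sqrt\kappa/(1-\beta)$. Prosumer $i$ chooses

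$$y_i^t=u_iz^t+z_i^t,$$

where $z_i$ follows Lemma 4 with input $X_i^t=\bar p_i^t-u_i\xi^t-\omega_i^{t-1}$. The bound on $z_i$ is $\beta b$ for $i=k$ and $b/\beta$ otherwise. These setpoints respect (7). Only $z^{t-1}$ needs to be remembered, because

$$z_i^{t-1}-X_i^t=d_i^t-u_iz^{t-1}-\bar p_i^t+u_i\xi^t .$$

The resulting loads $\hat p$ satisfy $\hat p_i^t-u_if^t=X_i^t+z_i^t-z_i^{t-1}$. The input variance is at most $\beta^2$ for $i=k$ and at most $u_i^2+1$ otherwise. Lemma 4 therefore gives $\|\hat p-uf\|=O(\beta)\sqrt\kappa$, so

$$\|\hat p\|_A^2\le\big(u^TAu+O(\beta)\big)\kappa\qquad\text{for }A\in\{L,M\}. \tag{14}$$

With the second choice of $u$, we obtain

$$J_{\rm OPT}\le\big(1/(L^{-1})_{kk}+O(\beta)\big)\kappa. \tag{15}$$

*The equilibrium.* Choose $b$, and then $\gamma_0$, so that Lemma 6 applies both to the network and to prosumer $k$ alone. The latter gives

$$\|p_k\|^2\ge(1-\beta)\kappa\qquad\text{for all }p_k\in\mathcal K_k, \tag{16}$$

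so $J_{\rm OPT}>0$. Increase $\gamma_0$ until $2\lambda_0(1-\gamma_0)\sum_ib_i\le\beta\kappa$.

Let $\nu=v^TMv$. Since $Mv=\nu e_k$ and $(x-vx_k)_k=0$,

$$\|x\|_M^2=\nu\|x_k\|^2+\|x-vx_k\|_M^2 .$$

The equilibrium minimizes $\Phi$. By (3) and (14) with $u=v$, the left side is at most $(\nu+O(\beta))\kappa$. Together with (16), this gives

$$\|x_k\|^2\le(1+O(\beta))\kappa,\qquad\|x-vx_k\|_M^2=O(\beta)\kappa .$$

Since $L\preceq M$, the triangle inequality yields

$$J_{\rm EQ}\le\big(v^TLv+O(\sqrt\beta)\big)\kappa. \tag{17}$$

Lemma 6 bounds $J_{\rm ST}$ from below by $(1-\beta)L_{kk}\kappa$, and does the same for $J_{\rm ML}$ when $\delta>0$. Comparing with (15) and (17), and taking $\beta$ small, proves (5). ∎

#### 5) Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, take a network with a single line of unit resistance leaving the substation, and let all other resistances tend to zero. Then $L\to c_0\mathbf 1\mathbf 1^T$, where $c_0=\lambda_0+wn>0$, and $M\to c_0(\mathbf 1\mathbf 1^T+I)$.

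The inverse of the latter matrix is proportional to $I-\mathbf 1\mathbf 1^T/(n+1)$. Hence $v_j\to-1/n$ for $j\ne k$, and $\mathbf 1^Tv\to1/n$. It follows that $L_{kk}/(v^TLv)\to n^2$. Apply Theorem 2 to each network in the sequence. ∎

#### 6) Proof of Theorem 3

*Existence.* Assume (6), and let $x$ be as in Lemma 1. If $j$ is coupled to $i$, then $x_j$ is independent of every process in $\mathcal K_i$. Against $x_{-i}$, the expected stage bill of prosumer $i$ is therefore

$$\mathbb E\Big[\Big(\lambda_0+2\sum_{j\ne i}L_{ij}\,\mathbb Ex_j^t\Big)p_i^t+2L_{ii}(p_i^t)^2\Big].$$

The linear coefficient is deterministic and bounded. Lemma 3, with exogenous state $(t,\xi_i^t)$, gives a memoryless best response. By strict convexity, its load process is $x_i$. These policies form an equilibrium.

*Nonexistence.* Suppose that a memoryless profile admits no profitable stationary memoryless deviation. By Lemmas 1 and 2, its load process is $x$.

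Averaging the setpoints over the policy noises preserves feasibility and does not increase $\Phi$. By uniqueness, the setpoints are functions of the demands alone. After averaging each rule over its noise, we may thus write $y_j^t=\mu_j^t(y_j^{t-1},\xi_j^t)$ almost surely.

*Step 1: first-order conditions.* The derivative of $\Phi$ with respect to $y_i^t$ is a positive multiple of

$$G_i^t=c_i+a_i\xi_i^t+\sum_jM_{ij}\,\mathbb E\big[(1+\gamma)y_j^t-y_j^{t-1}-\gamma y_j^{t+1}\,\big|\,\xi_i^0,\dots,\xi_i^t\big].$$

Here $c_i=(1-\gamma)(\lambda_0/2+(M\bar p^*)_i)$ and $a_i=(M\Sigma)_{ii}/\Sigma_{ii}$. We have $a_i>0$ because both matrices have nonnegative entries and positive diagonals. Optimality implies, almost surely,

$$G_i^t>0\ \Rightarrow\ y_i^t=-b_i,\qquad G_i^t<0\ \Rightarrow\ y_i^t=b_i. \tag{18}$$

The sum in $G_i^t$ is uniformly bounded. Hence there is an $s_0$ such that, for all $i$ and $t$, almost surely,

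$$\xi_i^t>s_0\ \Rightarrow\ y_i^t=-b_i,\qquad \xi_i^t<-s_0\ \Rightarrow\ y_i^t=b_i. \tag{19}$$

*Step 2: beliefs are analytic.* Suppose that (6) fails, and fix $i$ with $L_{ij}\Sigma_{ij}>0$ for some $j\ne i$. For every $j$, define

$$\psi_j(y)=(1+\gamma)y-\gamma\,\mathbb E\mu_j^2(y,\xi_j^2),$$

and let

$$A(s,u)=\sum_{j\ne i}L_{ij}\,\mathbb E\big[\psi_j(y_j^1)-y_j^0\,\big|\,\xi_i^0=s,\ \xi_i^1=u\big].$$

The $j$th integrand is a bounded function of $(\xi_j^0,\xi_j^1)$. The conditional law of this pair is Gaussian, with mean $(\Sigma_{ij}/\Sigma_{ii})(s,u)$ and a fixed nonsingular covariance. Thus $A$ is bounded and real analytic on $\mathbb R^2$. These conditional laws are equivalent to the unconditional law of the pair, so (19) holds for $j$ under each of them.

*Step 3: an empty battery erases the past.* For almost every $(s,u)$ with $s>s_0$, we have $y_i^0=-b_i$. Then $y_i^1=\mu_i^1(-b_i,u)$ depends on $u$ alone, and

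$$G_i^1=B(s,u)+M_{ii}\psi_i(y_i^1),\qquad B(s,u)=c_i+a_iu+M_{ii}b_i+A(s,u).$$

For fixed $s$, the continuous function $B(s,\cdot)$ takes every real value. There is therefore an open rectangle in $\{s>s_0\}$ on which $|B|<M_{ii}b_i$.

Note that $\psi_i(b_i)\ge b_i$ and $\psi_i(-b_i)\le-b_i$. On the rectangle, $y_i^1=b_i$ would give $G_i^1>0$, and $y_i^1=-b_i$ would give $G_i^1<0$. Both contradict (18). So $y_i^1$ is interior and $G_i^1=0$ almost everywhere on the rectangle.

It follows that $A$ agrees there, almost everywhere, with a function of $u$ alone. By continuity, $\partial A/\partial s=0$ on the rectangle. By analyticity, this holds on all of $\mathbb R^2$.

*Step 4: contradiction.* We now have $A(s,u)=A(-s,u)$ for all $s$ and $u$. Terms with $\Sigma_{ij}=0$ are constant and cancel.

Let $u\to\infty$. For each remaining $j$, (19) shows that $y_j^1=-b_j$ with conditional probability tending to one. The $\psi_j$ terms therefore cancel in the limit, leaving

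$$\sum_{j\ne i:\ \Sigma_{ij}>0}L_{ij}\Big(\mathbb E[y_j^0\mid\xi_i^0=s]-\mathbb E[y_j^0\mid\xi_i^0=-s]\Big)=0 .$$

As $s\to\infty$, (19) makes the left side tend to $-2\sum_{j\ne i:\,\Sigma_{ij}>0}L_{ij}b_j$. This is negative, a contradiction. ∎

#### 7) Proof of Corollary 2

The bills are Lipschitz on the bounded set $\prod_i\mathcal K_i$. Approximating $x$ by Lemma 2 therefore gives stationary $\epsilon$-equilibria for every $\epsilon>0$.

Suppose that $\Lambda$-Lipschitz $\epsilon$-equilibria existed along a sequence $\epsilon\to0$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of the rules $\mu_i^t$ converges locally uniformly for every $i$ and $t$. By induction on $t$, the setpoints converge pointwise to those of the limiting memoryless profile. They are bounded, so the loads converge in norm. The limit is then an exact memoryless equilibrium, contradicting Theorem 3. ∎
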